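# A short proof of the limit laws for the diffusion approximation of stochastic gradient descent without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ankirchner and Perko model stochastic gradient descent without replacement (SGDo) for linear regression by a linear equation driven by epoched Brownian motion. Their main theorem identifies the limiting distribution for a constant and for a harmonically decaying learning rate. We give a short proof of both parts, in which no sum over epochs occurs. For the constant rate, splitting one integral in two ways shows that the solution is a process with time-independent law plus a vanishing term. For the decaying rate, one integration by parts gives almost sure convergence with an explicit error bound. The proof covers all times and arbitrary initial values, and it removes the eigenvalue condition of the original theorem.

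**Keywords.** Stochastic gradient descent; diffusion approximation; epoched Brownian motion; Brownian bridge; periodic Ornstein–Uhlenbeck process.

# 1 Introduction

Let $(x_0,y_0),\dots,(x_{N-1},y_{N-1})\in\mathbb R^d\times\mathbb R$ be independent observations of the model $y=\theta^\top x+\varepsilon$, where the error $\varepsilon$ is independent of $x$ and has mean $0$ and variance $\sigma_\varepsilon^2<\infty$. SGDo estimates $\theta$ by cycling through these observations in a fixed order:

$$\chi_{n+1}=\chi_n-\eta_n\,x_{n \bmod N}\,\big(x_{n \bmod N}^\top\chi_n-y_{n \bmod N}\big). \tag{1.1}$$

We write the learning rates as $\eta_n=hu_{nh}$, with a step size $h>0$ and a schedule $u$.

When each step uses fresh data, the gradient noise is commonly modeled by a $d$-dimensional Brownian motion $W$ (cf. [3], [4]). In (1.1) the data repeat. For this reason Ankirchner and Perko [1] replace $W$ by the *$T$-epoched Brownian motion*

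$$\hat W_t:=W_{t-\lfloor t/T\rfloor T}+\lfloor t/T\rfloor W_T,\qquad t\ge0,$$

with $T=Nh$. This process is continuous, equals $W$ on $[0,T]$, and satisfies

$$\hat W_{t+T}=\hat W_t+W_T,\qquad t\geq 0. \tag{1.2}$$

Their model for (1.1) has the form

$$dX_t=-u_t\kappa(X_t-\theta)\,dt+u_t\sigma\,d\hat W_t, \tag{1.3}$$

and their main theorem [1, Theorem 2.1] gives the limiting law of $X_t$ for two schedules. The purpose of this article is a simpler proof of that theorem.

The only earlier proof we know of is the one in [1]. It solves a recursion from epoch to epoch, which expresses the mean and covariance of $X_{mT}$ as single and double sums. For the constant schedule these sums are geometric. For the decaying schedule they are treated with Euler's summation formula, two limits of integrals of matrix powers, and dominated convergence. One of the antiderivatives in this calculation is responsible for an eigenvalue condition in the theorem. We apply (1.2) to the solution before taking any moments, and none of these steps is then needed.

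The closest later work is by Perko ([7], see also [6, Chapter 6]). Using the Young–Loève inequality, he proves almost sure convergence for strongly convex objectives, general shuffling schemes and $u_t=(1+ct)^{-\beta}$ with $0<\beta<1$. The schedules of [1] are the two excluded endpoints $\beta=0$ and $\beta=1$. The decomposition of $\hat W$ into a linear part and a bridge, and the formula for the random limit, both of which we use for the decaying schedule, are found in [7]. We combine them with Abel's classical estimate for integrals with a monotone factor. For the constant schedule we use the familiar splitting of a periodically forced linear system into a periodic solution and a transient. The periodic solution here is the known periodic Ornstein–Uhlenbeck process (cf. [2], [5], [8]). No result from these works is assumed below.

# 2 Main result

As in [1], let $\mu_x^2:=\mathbb E[x_0x_0^\top]$ be positive-definite. Linear regression corresponds to the following coefficients in (1.3):

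$$\kappa=\mu_x^2,\qquad \sigma=\sqrt{h\sigma_\varepsilon^2\mu_x^2},\qquad T=Nh. \tag{2.1}$$

We write $1$ for the identity matrix and $\coth A:=(e^{2A}-1)^{-1}(e^{2A}+1)$ for symmetric positive-definite $A$.

**Theorem 2.1.** *Let $X$ solve (1.3) with the coefficients (2.1) and an arbitrary, possibly random, initial value.*

*(a) If $u=1$, then, in distribution as $t\to\infty$,*

$$X_t\to\mathcal N\Big(\theta,\ \tfrac12\sigma_\varepsilon^2h\coth(\mu_x^2Nh/2)\Big).$$

*(b) If $u_t=\frac1{1+t/h}$, then, as $t\to\infty$, $X_t$ converges almost surely, and hence in distribution, to a random vector with law*

$$\mathcal N\Big(\theta,\ \frac{\sigma_\varepsilon^2}{N}(\mu_x^2)^{-1}\Big).$$

This contains [1, Theorem 2.1]. There the covariance in (a) is written as

$$\tfrac12\sigma_\varepsilon^2h\sqrt{\mu_x^2}\,\coth(\mu_x^2Nh/2)\,(\mu_x^2)^{-1}\sqrt{\mu_x^2},$$

which is the same matrix because functions of $\mu_x^2$ commute. Part (b) is stated there with convergence in distribution only, and under the additional hypothesis that $h^{-1}$ is not an eigenvalue of $\mu_x^2$. Moreover, the calculations in [1] are carried out along the times $t=mT$, whereas the argument below treats all $t$ at once.

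# 3 Linear equations driven by epoched Brownian motion

From now on let $T>0$, let $\kappa\in\mathbb R^{d\times d}$ be symmetric and positive-definite, let $\sigma\in\mathbb R^{d\times d}$ be arbitrary, and let $u:[0,\infty)\to\mathbb R$ be $C^1$.

We only integrate deterministic $C^1$ functions $\varphi$ against continuous paths $w$. Such integrals are given pathwise by

$$\int_r^t\varphi_s\,dw_s=\varphi_tw_t-\varphi_rw_r-\int_r^t\varphi_s'w_s\,ds. \tag{3.1}$$

For $w=W$ this is almost surely the Wiener integral. Adding a constant to $w$ does not change (3.1), so (1.2) yields

$$\int_{r+T}^{t+T}\varphi_s\,d\hat W_s=\int_r^t\varphi_{s+T}\,d\hat W_s. \tag{3.2}$$

Put $F_t:=\exp\big(\kappa\int_0^tu_s\,ds\big)$, so that $F'=uF\kappa$. The solution of (1.3) is given by variation of constants:

$$F_t(X_t-\theta)=X_0-\theta+\int_0^tu_sF_s\sigma\,d\hat W_s. \tag{3.3}$$

In [1] this formula, read one epoch at a time, is the definition of the process in Theorem 2.1. It is also equivalent to the pathwise integral form of (1.3). Indeed, for continuous $X$ and $Z:=X-\theta-u\sigma\hat W$, formula (3.1) turns (1.3) and (3.3) into

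$$Z'=-u\kappa(X-\theta)-u'\sigma\hat W\qquad\text{and}\qquad (FZ)'=-(uF)'\sigma\hat W,$$

respectively, and these are equivalent by the product rule.

The one probabilistic fact we need is that a time window of length $T$ uses each increment of $W|_{[0,T]}$ exactly once, wherever the window starts.

**Lemma 3.1.** *Let $\varphi:[0,T]\to\mathbb R^{d\times d}$ be $C^1$. Then for every $t\ge0$,*

$$\int_t^{t+T}\varphi_{s-t}\,d\hat W_s\sim\mathcal N\Big(0,\int_0^T\varphi_s\varphi_s^\top\,ds\Big).$$

*Proof.* By (3.2) we may assume $0\le t<T$. Splitting at $T$ and using (3.2) again, the integral becomes

$$\int_t^T\varphi_{s-t}\,dW_s+\int_0^t\varphi_{s+T-t}\,dW_s.$$

These Wiener integrals are independent and centered Gaussian. Their covariances are the integrals of $\varphi\varphi^\top$ over $[0,T-t]$ and over $[T-t,T]$. □

# 4 Proof of the main result

The particular coefficients (2.1) matter only for evaluating the two covariances, so we first state the result for general $\kappa$, $\sigma$ and $T$.

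**Proposition 4.1.** *Let $X$ be given by (3.3), with any random vector $X_0$.*

*(a) If $u=1$, then $X_t\to\mathcal N(\theta,\Sigma)$ in distribution as $t\to\infty$, where*

$$\Sigma:=(e^{\kappa T}-1)^{-1}\Big(\int_0^Te^{\kappa s}\sigma\sigma^\top e^{\kappa s}\,ds\Big)(e^{\kappa T}-1)^{-1}.$$

*(b) If $u_t=\frac1{1+at}$ with $a>0$, then almost surely, as $t\to\infty$,*

$$X_t\to X_\infty:=\theta+\tfrac1T\kappa^{-1}\sigma W_T\sim\mathcal N\Big(\theta,\ \tfrac1T\kappa^{-1}\sigma\sigma^\top\kappa^{-1}\Big).$$

If $\sigma$ is symmetric and commutes with $\kappa$, as in (2.1), these covariances agree with those in [1, Proposition 4.1]. Without commutativity the order of the factors matters.

## 4.1 Proof of Proposition 4.1

**(a)** Here $F_t=e^{\kappa t}$. Write $I(r,t):=\int_r^te^{\kappa s}\sigma\,d\hat W_s$. By (3.2) we have $I(T,t+T)=e^{\kappa T}I(0,t)$. Splitting $I(0,t+T)$ once at $t$ and once at $T$ therefore gives

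$$I(0,t)+I(t,t+T)=I(0,T)+e^{\kappa T}I(0,t).$$

Solving for $I(0,t)$, we find $I(0,t)=e^{\kappa t}P_t-P_0$, where

$$P_t:=(e^{\kappa T}-1)^{-1}\int_t^{t+T}e^{\kappa(s-t)}\sigma\,d\hat W_s.$$

Thus (3.3) reads

$$X_t=\theta+P_t+e^{-\kappa t}(X_0-\theta-P_0). \tag{4.1}$$

By Lemma 3.1, $P_t\sim\mathcal N(0,\Sigma)$ for every $t$. The last term in (4.1) tends to $0$ almost surely, since $\kappa$ is positive-definite. Slutsky's lemma gives (a).

**(b)** By (1.2), the continuous path $B_t:=\hat W_t-\frac tTW_T$ is $T$-periodic, and $B_0=0$. In particular $M:=\sup_{t\ge0}|\sigma B_t|<\infty$.

Insert $\hat W_s=B_s+\frac sTW_T$ into (3.3). Since $uF=F'\kappa^{-1}$, the linear part contributes $(F_t-1)(X_\infty-\theta)$, and so

$$F_t(X_t-X_\infty)=X_0-X_\infty+\int_0^tu_sF_s\sigma\,dB_s. \tag{4.2}$$

Let $v$ be a unit eigenvector of $\kappa$ with eigenvalue $\lambda>0$. Then

$$v^\top F_s=(1+as)^{\lambda/a}\,v^\top,\qquad u_s\,v^\top F_s=g_s\,v^\top,\qquad\text{where } g_s:=(1+as)^{\lambda/a-1}.$$

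Whatever the sign of its exponent, $g$ is positive and monotone with $g_0=1$. Hence (3.1) gives

$$\Big|\int_0^tg_s\,v^\top\sigma\,dB_s\Big|\le M\Big(g_t+\int_0^t|g_s'|\,ds\Big)=M\big(g_t+|g_t-1|\big)\le M(2g_t+1).$$

Multiplying (4.2) by $(1+at)^{-\lambda/a}v^\top$, we obtain

$$|v^\top(X_t-X_\infty)|\le\frac{|X_0-X_\infty|+M}{(1+at)^{\lambda/a}}+\frac{2M}{1+at}\longrightarrow0. \tag{4.3}$$

The eigenvectors of $\kappa$ span $\mathbb R^d$, so $X_t\to X_\infty$. The law of $X_\infty$ follows from $W_T\sim\mathcal N(0,T\cdot 1)$. □

## 4.2 Proof of Theorem 2.1

Under (2.1) we have $\sigma\sigma^\top=h\sigma_\varepsilon^2\kappa$ and $T=Nh$. In case (a),

$$\Sigma=h\sigma_\varepsilon^2\,(e^{\kappa T}-1)^{-2}\int_0^T\kappa e^{2\kappa s}\,ds=\tfrac12h\sigma_\varepsilon^2\,(e^{\kappa T}-1)^{-2}(e^{2\kappa T}-1)=\tfrac12h\sigma_\varepsilon^2\coth(\kappa T/2).$$

In case (b), take $a=1/h$ and note that

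$$\tfrac1T\kappa^{-1}\sigma\sigma^\top\kappa^{-1}=\frac{\sigma_\varepsilon^2}{N}\kappa^{-1}.$$

Since $\kappa=\mu_x^2$, these are the asserted covariances. □

# 5 Conclusion and Outlook

Both limit laws of [1] follow directly from the periodicity of the increments of $\hat W$, and the proof shows that they describe different behavior of the paths. For a constant learning rate, (4.1) says that $X$ approaches a random $T$-periodic orbit exponentially fast, and that this orbit has the same law at every phase. For the decaying rate the path itself converges. By (4.3) its error is $O(t^{-\min(1,h\lambda_{\min})})$, where $\lambda_{\min}$ is the smallest eigenvalue of $\mu_x^2$. The eigenvalue $h^{-1}$ excluded in [1] is simply the case in which $g$ is constant.

The estimate (4.3) uses periodicity only to bound $B$. It holds for any continuous $B$ with $B_0=0$ once $M$ is replaced by $\sup_{s\le t}|\sigma B_s|$, so it also applies to the reshuffled drivers of [7]. Like the original theorem, our results concern the continuous-time model. Transferring them to the iterates (1.1) would require a long-time approximation result, which we do not address.
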